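# A Short Proof of the Synthesis Theorem for Sensor Deception Attacks on Initial-State Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits sensor deception attacks on a finite discrete-event system under a finite-state supervisor. The attacker may erase or replace vulnerable events. It succeeds if, on some run, it learns that the initial state was secret without having been exposed earlier. Yao, Yin and Li showed that such an attacker exists exactly when their simplified All Attack Structure contains a positive detected state, and that one fixed choice per attack state then suffices. We give a short, self-contained proof. Of their assumption that the unattacked system is opaque, we use only that some initial state is non-secret. The proof applies one product formula twice, once to the true observation and once to the forged one. The same formula reduces the existence of an attacker to reachability in a graph with $|X|^2\,2^{|X|}\,|Z|$ nodes, where $X$ and $Z$ are the state sets of the plant and the supervisor.

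## I. Introduction

A controller that receives its measurements over a network exposes them to outsiders, and these measurements may disclose information that the plant should keep private. For discrete-event systems (DES), the usual formulation of this concern is *opacity*; see [3] for an overview. We are concerned with *initial-state opacity* [2], under which no observation makes an outsider certain that the plant started in a secret state.

A supervisor can enforce opacity by disabling revealing behavior [4]. Its decisions, however, rely on the readings it receives. An attacker who edits those readings may cause the revealing behavior to be enabled again. Such *sensor deception attacks* were synthesized against safety requirements in [5], [6], and against initial-state opacity by Yao, Yin and Li [1]. The latter authors introduced the All Attack Structure (AAS), pruned it to a simplified AAS, and represented attackers by sub-automata called single attack structures. Their main result [1, Theorems 1 and 2] identifies the single attack structures that succeed, and shows that one of them succeeds whenever any attacker does.

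In this paper, we reprove both theorems for the same structures. The argument in [1] starts from a recursion for current-state estimates and an identity for an augmented plant. It continues with three statements interpreting the components of the AAS, whose proofs are sketched, and two invariance statements justifying the pruning. We shorten this route in two ways.

- We write the initial-state estimate as a product of relations, allowing *empty letters* in the observation. The true and the forged observation then have the same number of factors and the same control decisions. One formula covers both privacy and stealth, erasure needs no separate case, and the AAS simply stores the two partial products.
- We justify the pruning by following one revealing run. Nothing has to be proved about the successors of pruned states.

Current-state estimates and the augmented plant are not needed, and no result is imported. One transition rule is left undefined in [1]. We complete it, and show in Remark 2 that the theorems also hold if the transitions concerned are omitted instead.

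The closest work is [1], to which the problem, the structures, the two theorems and the running example are due. Estimating initial states by composing relations is the state-mapping method of Saboori and Hadjicostis [2]. The idea that two runs meeting in one state have the same continuations already underlies [1, Proposition 4], as well as pruning rules for language inclusion [7]. Extracting a positional strategy from a shortest path is folklore. Our contribution is the short derivation from these ingredients. The authors of [1] continued their study in [8], which we have not consulted; all numbering and comparisons refer to [1]. Related recent work treats other questions, namely state attacks [9] and the verification of opacity under a given sensor attack model [10].

Section II fixes notation and proves the product formula, and Section III states the problem. Sections IV and V treat the AAS and its simplification. Section VI proves the theorems, and Section VII concludes.

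## II. Preliminary

### A. Supervisory Control of DES

The plant is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with partial transition function $\delta$ and a nonempty set $X_0$ of initial states. The events are split into observable and unobservable ones, $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, and $P:\Sigma^*\to\Sigma_o^*$ deletes the unobservable ones. We write $\epsilon$ for the empty string, $\Sigma_o^\epsilon=\Sigma_o\cup\{\epsilon\}$, and $\alpha^i$ for the prefix of $\alpha$ of length $i$.

A supervisor $T$ assigns to each $\beta\in\Sigma_o^*$ a set $T(\beta)\subseteq\Sigma$ of enabled events, which contains all uncontrollable events. A supervisor specified only on the observations of $G$ is extended arbitrarily. The language $\mathcal L(T/G,x_0)$ consists of the strings $s$ such that $\delta(x_0,s)$ is defined and $e\in T(P(s'))$ for every prefix $s'e$ of $s$ with $e\in\Sigma$. It is prefix-closed. The union of these languages over $x_0\in X_0$ is $\mathcal L(T/G)$.

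As in [1], the given supervisor $S$ is realized by a deterministic finite automaton $H=(Z,\Sigma,\xi,z_0)$. This means that the unobservable transitions of $H$ are self-loops and that $\Delta_H(\xi(z_0,s))=S(P(s))$ for all $s\in\mathcal L(S/G)$, where $\Delta_H(z)$ is the set of events defined at $z$. Skipping the unobservable self-loops gives

$$
\Delta_H(\xi(z_0,\beta))=S(\beta)\qquad\text{for all }\beta\in P(\mathcal L(S/G)).\tag{1}
$$

### B. Initial-State Estimates

The initial-state estimate after the observation $\beta$ is

$$
\mathcal E^I_{T/G}(\beta)=\{x_0\in X_0:\ \beta\in P(\mathcal L(T/G,x_0))\}.
$$

It is nonempty exactly when $\beta\in P(\mathcal L(T/G))$.

For relations $R,R'\subseteq X\times X$ and a set $q\subseteq X$, let $RR'$ be the composition "first $R$, then $R'$", let $qR$ be the image of $q$, and let $I(R)$ be the set of first components of $R$. Put $\tilde X_0=\{(x_0,x_0):x_0\in X_0\}$. For $\gamma\subseteq\Sigma$ and $\tau\in\Sigma_o^\epsilon$, define the *step relation*

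$$
D(\gamma,\tau)=\{(x,x'):\ x'=\delta(x,w\tau)\text{ for some }w\in\Sigma_{uo}^*\text{ with }w\tau\in\gamma^*\}.
$$

**Lemma 1 (Product Formula).** Let $T$ be a supervisor, let $\tau_1,\dots,\tau_n\in\Sigma_o^\epsilon$, and put $\gamma_i=T(\tau_1\cdots\tau_i)$ for $0\le i\le n$. Then

$$
\mathcal E^I_{T/G}(\tau_1\cdots\tau_n)=I\big(\tilde X_0\,D(\gamma_0,\tau_1)\cdots D(\gamma_{n-1},\tau_n)\big).
$$

*Proof.* Consider strings $w_1\tau_1\cdots w_n\tau_n$ with all $w_i\in\Sigma_{uo}^*$. The decision in force at each event of the block $w_i\tau_i$ is $\gamma_{i-1}$. Hence $x_0\in X_0$ belongs to the right-hand side iff $\mathcal L(T/G,x_0)$ contains such a string. Every such string projects to $\tau_1\cdots\tau_n$. Conversely, every string with this projection has a prefix of this form (take $w_i=\epsilon$ when $\tau_i=\epsilon$), and $\mathcal L(T/G,x_0)$ is prefix-closed. ∎

### C. Initial-State Opacity

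Let $X_{sec}\subseteq X_0$ be the set of secret initial states. The system $S/G$ is *initial-state opaque* if $\mathcal E^I_{S/G}(\beta)\not\subseteq X_{sec}$ for all $\beta\in P(\mathcal L(S/G))$. This is a standing assumption of [1]. We assume only its instance $\beta=\epsilon$:

$$
X_0\not\subseteq X_{sec}.\tag{2}
$$

## III. Active Attacks on Initial-State Opacity

### A. Motivating Example

**Example 1** (from [1]). Let $X=\{1,\dots,6\}$, $X_0=\{1,2\}$ and $X_{sec}=\{1\}$, with transitions

$$
1\xrightarrow{a}2,\quad 1\xrightarrow{b}3,\quad 1\xrightarrow{c}5,\quad 2\xrightarrow{b}4,\quad 2\xrightarrow{c}3,
$$
$$
3\xrightarrow{a}4,\quad 3\xrightarrow{c}6,\quad 4\xrightarrow{d}6,\quad 5\xrightarrow{c}6,\quad 6\xrightarrow{c}1.
$$

Only $a$ is unobservable and only $b$ is uncontrollable. The supervisor has transitions $z_0\xrightarrow{b}z_1$, $z_0\xrightarrow{c}z_2$ and $z_1\xrightarrow{d}z_2$. It disables $c$ at $z_1$, and all remaining events are self-loops. The observation $bc$ can only come from state $1$, and the supervisor prevents it. If the reading $b$ is erased, however, the supervisor stays at $z_0$ and $bc$ can occur.

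### B. Attackers and Problem Formulation

Let $\Sigma_v\subseteq\Sigma_o$ be the set of vulnerable events. The admissible *reports* of $\sigma\in\Sigma_o$ are $\mathcal V(\sigma)=\Sigma_v\cup\{\epsilon\}$ if $\sigma\in\Sigma_v$, and $\mathcal V(\sigma)=\{\sigma\}$ otherwise. The truthful report $\sigma$ is always admissible.

An *attacker* is any map $A:\Sigma_o^*\to\Sigma_o^\epsilon$ with $A(\epsilon)=\epsilon$ and $A(\alpha\sigma)\in\mathcal V(\sigma)$. Its values outside the observations of $G$ play no role. When the true observation is $\alpha$, of length $n$, the supervisor receives $g_A(\alpha)=A(\alpha^1)\cdots A(\alpha^n)$. The plant is therefore controlled by $S_A=S\circ g_A$. The attacker is *stealthy along* $\alpha$ if $g_A(\alpha)\in P(\mathcal L(S/G))$.

A *witness* for $A$ is an observation $\alpha\in P(\mathcal L(S_A/G))$ of length $n\ge1$ such that $A$ is stealthy along $\alpha^{n-1}$ and $\mathcal E^I_{S_A/G}(\alpha)\subseteq X_{sec}$.

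**Problem 1** ([1]). Find an attacker that has a witness.

Such an attacker is called *IS-detectable*. If one exists, $S/G$ is called *IS-attackable*.

## IV. The All Attack Structure

We now write the structure of [1] in terms of step relations. A hat marks a report, to distinguish it from an event of the plant; in particular, $\hat\epsilon$ is a letter.

**Definition 1 (All Attack Structure).** The AAS $M$ is a deterministic automaton with two kinds of states. *Environment states* are triples $(q,\tilde q,z)$ with $q\subseteq X$, $\tilde q\subseteq X_0\times X$ and $z\in Z\cup\{z_{\mathsf{att}}\}$, where $z_{\mathsf{att}}$ is a new symbol and $\Delta_H(z_{\mathsf{att}})=\emptyset$. *Attack states* carry an observable event as a fourth component. The initial state is $q_0=(X_0,\tilde X_0,z_0)$. With $\gamma=\Delta_H(z)$, the transitions are as follows.

- At $(q,\tilde q,z)$, the event $\sigma\in\Sigma_o$ is available iff $z\ne z_{\mathsf{att}}$ and $\tilde qD(\gamma,\sigma)\neq\emptyset$. It leads to $(q,\tilde q,z,\sigma)$.
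- At $(q,\tilde q,z,\sigma)$, the letter $\hat\tau$ is available iff $\tau\in\mathcal V(\sigma)$. It leads to $\big(qD(\gamma,\tau),\ \tilde qD(\gamma,\sigma),\ z'\big)$, where $z'=\xi(z,\tau)$ if $qD(\gamma,\tau)\ne\emptyset$, and $z'=z_{\mathsf{att}}$ otherwise.

An environment state is *positive detected* if $I(\tilde q)\subseteq X_{sec}$.

**Remark 1.** In the notation of [1], $qD(\gamma,\tau)=\mathsf{NX}_\tau(\mathsf{UR}_\gamma(q))$ whenever $\tau\in\gamma\cup\{\epsilon\}$, and likewise for $\tilde q$. Also, $\tilde qD(\gamma,\sigma)\ne\emptyset$ iff $\sigma\in\mathcal O(\tilde q,\gamma)$. Thus Definition 1 agrees with [1, Definition 2] wherever the latter is defined. If a report $\tau$ is disabled at $z$ but possible in the plant, the rule in [1] calls for the undefined value $\xi(z,\tau)$. Such a report exposes the attacker, and Definition 1 sends it to $z_{\mathsf{att}}$.

All paths in $M$ and its sub-automata start at $q_0$. The *play* of an attacker $A$ on $\alpha=\sigma_1\cdots\sigma_n\in\Sigma_o^*$ is the string

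$$
\alpha_A=\sigma_1\hat\tau_1\cdots\sigma_n\hat\tau_n,\qquad \tau_i=A(\alpha^i).
$$

**Proposition 1.** Under (2), $\alpha$ is a witness for $A$ iff $\alpha_A$ leads in $M$ to a positive detected state.

*Proof.* For $\alpha=\epsilon$ both sides are false, by (2), so let $n\geq1$. Put $\beta_i=\tau_1\cdots\tau_i$ and $\gamma_i=S(\beta_i)=S_A(\alpha^i)$. Form the forged and the real product

$$
\begin{aligned}
F_i&=X_0\,D(\gamma_0,\tau_1)\cdots D(\gamma_{i-1},\tau_i),\\
R_i&=\tilde X_0\,D(\gamma_0,\sigma_1)\cdots D(\gamma_{i-1},\sigma_i).
\end{aligned}
$$

Lemma 1 for $S$ shows that $F_i\ne\emptyset$ iff $\beta_i\in P(\mathcal L(S/G))$. Lemma 1 for $S_A$ shows that $I(R_i)=\mathcal E^I_{S_A/G}(\alpha^i)$. Hence $\alpha$ is a witness iff

$$
F_{n-1}\neq\emptyset,\qquad R_n\ne\emptyset,\qquad I(R_n)\subseteq X_{sec}.\tag{3}
$$

If $F_i\neq\emptyset$, put $\zeta_i=\xi(z_0,\beta_i)$, so that $\Delta_H(\zeta_i)=\gamma_i$ by (1). Otherwise put $\zeta_i=z_{\mathsf{att}}$. Let $v_i=(F_i,R_i,\zeta_i)$, so that $v_0=q_0$. By Definition 1, the string $\sigma_{i+1}\hat\tau_{i+1}$ can be read from $v_i$ iff $F_i\ne\emptyset$ and $R_{i+1}\neq\emptyset$, and it then leads to $v_{i+1}$.

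A product that has become empty stays empty. So the first two conditions in (3) say exactly that $\alpha_A$ is a path of $M$, which then ends at $v_n$. The third says that $v_n$ is positive detected. ∎

**Example 2.** In Example 1, let $\Sigma_v=\{b\}$ and $\alpha=bc$, and let $A$ erase $b$. Then $\gamma_0=\gamma_1=\Sigma$, $F_1=\{1,2\}$, $R_1=\{(1,3),(1,4),(2,4)\}$ and $R_2=\{(1,6)\}$. Condition (3) holds, so $bc$ is a witness.

## V. The Simplified AAS

The construction in [1] stops at positive detected states and at two further kinds of states.

**Definition 2 (Simplified AAS).** Consider an environment state $(q,\tilde q,z)$, and let $U=D(\Delta_H(z),\epsilon)$. The state is

- *negative detected* if $I(\tilde q)\cap X_{sec}=\emptyset$;
- *undetectable* if it is not negative detected and, for every $(x_0,x)\in\tilde qU$ with $x_0\in X_{sec}$, there is $(x_0',x)\in\tilde qU$ with $x_0'\notin X_{sec}$.

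The *simplified AAS* $M^s$ is obtained from $M$ by deleting the transitions that leave positive detected, negative detected or undetectable states, and keeping the reachable part.

A shortest witness never uses a deleted transition, as the next proof shows.

**Proposition 2.** Under (2), an attacker is IS-detectable iff one of its plays leads in $M^s$ to a positive detected state.

*Proof.* Since $M^s$ is part of $M$, Proposition 1 gives the "if" direction. Conversely, let $\alpha$ be a shortest witness for the attacker, and keep the notation of the preceding proof. It suffices to show that no $v_i$ with $i<n$ loses its transitions. By Proposition 1 and minimality, $v_i$ is not positive detected.

Let $U=D(\gamma_i,\epsilon)$ and $W=D(\gamma_i,\sigma_{i+1})\cdots D(\gamma_{n-1},\sigma_n)$. Concatenating unobservable strings gives $UW=W$, so $R_n=R_iUW$. Since $R_n\ne\emptyset$, we can choose $(x_0,x)\in R_iU$ and $(x,y)\in W$. Then, for every $x_0'$,

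$$
(x_0',x)\in R_iU\ \Longrightarrow\ (x_0',y)\in R_n\ \Longrightarrow\ x_0'\in X_{sec}.
$$

In particular $x_0\in I(R_i)\cap X_{sec}$, so $v_i$ is not negative detected. Moreover, $(x_0,x)$ has no non-secret partner in $R_iU$, so $v_i$ is not undetectable. ∎

**Example 3.** For the witness of Example 2, the proof selects $x=1$ at $v_0$ and $x=3$ at $v_1$. These states lie on the revealing run $1\xrightarrow{b}3\xrightarrow{c}6$, and each is paired only with the secret initial state $1$.

## VI. Synthesis of Attack Strategies

### A. Single Attack Structure

**Definition 3 (Single Attack Structure).** A *single attack structure* (SAS) $m$ is obtained from $M^s$ by keeping exactly one transition at each attack state and all transitions at each environment state, and then taking the reachable part.

Given $\alpha=\sigma_1\cdots\sigma_n$ with $n\geq1$, a SAS $m$ has at most one path of the form $\sigma_1\hat\tau_1\cdots\sigma_n\hat\tau_n$. The *induced attacker* $A_m$ reports $A_m(\alpha)=\tau_n$ if this path exists, and $A_m(\alpha)=\sigma_n$ otherwise.

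### B. The Synthesis Theorems

We can now prove Theorems 1 and 2 of [1].

**Theorem 1.** Assume $X_0\not\subseteq X_{sec}$, and let $m$ be a SAS. Then $A_m$ is IS-detectable iff $m$ contains a positive detected state.

*Proof.* The paths of $m$ that end in environment states are exactly the plays of $A_m$ that are paths of $M^s$. This follows by induction on the length: after such a path with observation $\alpha$, the same events $\sigma$ are available in $m$ and in $M^s$, and the one report that $m$ keeps after $\sigma$ is $A_m(\alpha\sigma)$. Every state of $m$ is reachable in $m$, so Proposition 2 gives the result. ∎

**Theorem 2.** Assume $X_0\not\subseteq X_{sec}$. The following are equivalent:

- (a) $S/G$ is IS-attackable;
- (b) $M^s$ contains a positive detected state;
- (c) $A_m$ is IS-detectable for some SAS $m$.

*Proof.* Proposition 2 gives (a) ⇒ (b), and (c) ⇒ (a) is immediate. Assume (b), and take a shortest path in $M^s$ to a positive detected state. It visits no state twice. At each attack state on the path, keep the report that the path uses. At every other attack state, keep the truthful report. The resulting SAS contains the path, so Theorem 1 gives (c). ∎

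The proof is also a synthesis procedure, consisting of one breadth-first search. In the running example it finds the path $b\,\hat\epsilon\,c\,\hat c$, and thus the attack of Example 1.

**Remark 2.** Suppose that the undefined transitions of Remark 1 are omitted rather than sent to $z_{\mathsf{att}}$. Every SAS of this smaller structure is a SAS in our sense, with the same induced attacker, so Theorem 1 still holds. In the proof of Theorem 2, an omitted transition can only be the last one on the path, because it enters $z_{\mathsf{att}}$. Replace it by the truthful report, which is never omitted and yields the same $\tilde q$. Thus Theorem 2 holds as well.

**Remark 3.** Assumption (2) cannot be dropped from Theorem 1. If $X_0=X_{sec}$ and $G$ has no transitions, then $q_0$ is positive detected but no witness exists.

### C. A Smaller Search Space

We close with a by-product that is not needed for the theorems. Two of the conditions in (3) only ask that a product be nonempty, and a single run certifies each of them. Only the runs from non-secret states have to be tracked as a set. This is the familiar pairing of one state with one subset in language inclusion checking; see, e.g., [7].

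Let $K$ be the graph with nodes $(y,x,N,z)\in X\times X\times2^X\times Z$, defined as follows, where $\gamma=\Delta_H(z)$.

- A node is *initial* if $y\in X_0$, $x\in X_{sec}$, $N=X_0\setminus X_{sec}$ and $z=z_0$.
- For $\sigma\in\Sigma_o$ and $\tau\in\mathcal V(\sigma)$, an edge labeled $(\sigma,\tau)$ leads to $(y',x',ND(\gamma,\sigma),\xi(z,\tau))$ whenever $(y,y')\in D(\gamma,\tau)$ and $(x,x')\in D(\gamma,\sigma)$.
- A node is *final* if some $\sigma\in\Sigma_o$ satisfies $\{x\}D(\gamma,\sigma)\neq\emptyset$ and $ND(\gamma,\sigma)=\emptyset$.

**Corollary 1.** Assume $X_0\not\subseteq X_{sec}$. Then $S/G$ is IS-attackable iff $K$ has a path from an initial node to a final node.

*Proof.* In the notation of Proposition 1, put $W_i=D(\gamma_0,\sigma_1)\cdots D(\gamma_{i-1},\sigma_i)$ and $N_i=(X_0\setminus X_{sec})W_i$. Condition (3) is equivalent to

$$
F_{n-1}\ne\emptyset,\qquad X_{sec}W_n\neq\emptyset,\qquad N_n=\emptyset.\tag{4}
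$$

Given a witness, choose sequences $y_0,\dots,y_{n-1}$ and $x_0,\dots,x_n$ through the factors of the two nonempty products in (4). The nodes $(y_i,x_i,N_i,\zeta_i)$, $0\le i<n$, form the required path.

Conversely, take such a path, with labels $(\sigma_i,\tau_i)$ for $1\le i<n$, and let $\sigma_n$ make its last node final. Let $A$ report $\tau_i$ on $\sigma_1\cdots\sigma_i$ for $1\le i<n$, and report truthfully elsewhere. By induction, node $i$ has the form $(y_i,x_i,N_i,\zeta_i)$ with $y_i\in F_i$ and $x_i\in X_{sec}W_i$; the inductive step uses that $F_i\ne\emptyset$ implies $\Delta_H(\zeta_i)=\gamma_i$. The choice of $\sigma_n$ now gives (4). ∎

The graph $K$ has $|X|^2\,2^{|X|}\,|Z|$ nodes. The worst-case bound given in [1] for $M^s$ is $2^{|X|}\,2^{|X_0||X|}\,|Z|$ states.

## VII. Conclusion

We have given a self-contained proof of the synthesis theorems of Yao, Yin and Li, for plants with at least one non-secret initial state. The AAS stores two products formed with the same control decisions, a shortest witness survives the pruning, and a shortest path fixes one report per attack state. The argument uses the fact that Problem 1 asks for a single revealing observation. It does not address attackers that must reveal the secret on every run.
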